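# A Tree Characterization of Local Means of Reflection Shapes and Their Range of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrinsic mean of reflection shapes comes from an eigenvalue decomposition, so the shape of one region of the mean can depend on all the landmarks. We study how far this can be avoided by an arbitrary mean, that is, by a symmetric rule which is defined near a template in $\mathbb R^m$ and returns the common shape of identical specimens. For regions composed of affinely spanning blocks of landmarks, some mean averages each region independently of the other landmarks if and only if the regions are subtrees of a single tree. For landmarks in general position joined by a connected graph, the least possible range of dependence is the tree-breadth of the graph, up to a factor 6 and an additive term $O(m)$. On an $L\times L$ mesh it is $L/2+O(m)$. These lower bounds need neither continuity nor a rank constraint. For twice continuously differentiable planar means, systems of linear equations determine the least range to within one. Finally, on a ring of regions, every mean that stays near the template has an outside dependence of order at least $\varepsilon^2$ for data of spread $\varepsilon$, and the extrinsic mean attains this order. An application to two-sample comparisons is given.

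## 1 Introduction

Landmark data are collected in biology, medical imaging and computer vision largely in order to compare groups of objects. Once two groups are found to differ, the next question is where they differ. It is usually answered by inspecting their mean shapes.

Since Kendall's work [14], many means have been defined on shape spaces, including the Procrustes, Ziezold, intrinsic and extrinsic means (cf. [11, 13]). For reflection shapes, the Schoenberg embedding leads to explicit formulas [3, 10]. Ding and Qi [6] described the nearest point projection for this embedding and used it to derive a central limit theorem and a two-sample test. The resulting mean normalizes each specimen by its size, averages the Gram matrices, and restores the rank by an eigenvalue decomposition. The first and last steps involve all the landmarks. Hence a change in one part of the specimens may alter the shape of another part of the mean. This differs from the familiar Pinocchio effect [15], in which superimposition spreads a local difference over all the landmarks. Here the shape of the part itself changes, whatever superimposition is used.

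It is natural to average local quantities instead, such as interlandmark distances [16], edge lengths and angles of outlines [17], or discrete fundamental forms of surfaces [1]. The averages need not come from a configuration in $\mathbb R^m$, so these methods end with a global correction: a rank reduction, a closing of the outline, or the solution of a Poisson equation. We know of no earlier result that decides whether such a step is necessary.

In this paper, we answer this question for all symmetric rules that reproduce identical specimens. For regions made of affinely spanning blocks, Theorem 1 characterizes the families in which every region can be averaged on its own. We then allow each connected region to use all the data within graph distance $r$, for a template in general position. Theorem 2 shows that the least possible $r$ is comparable to the tree-breadth of the graph. Thus open curves and skeletons have means of bounded range, whereas on a square mesh every mean must reach across about half of the object, however fine the mesh is. On a closed outline with $k$ landmarks, the least range of a mean with values in general position in $\mathbb R^m$ is $k/4+O(m)$ (Theorem 3). For planar means of class $C^2$, the least range on every graph can be computed to within one in polynomial time (Theorem 4). Our constructions are defined near the template, and our lower bounds hold on arbitrarily small neighborhoods of it.

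In the last part of the paper, we measure the unavoidable dependence on a ring of regions. For means that stay near the template, its optimal order is the square of the spread of the data (Theorem 5). Consequently, under a weak condition on the population mean, two populations can have the same shape distribution on a region and its surroundings while their means differ on that region.

The commutation argument in our lower bounds goes back to Eckmann's work on spaces with means [12]. The use of landmark frames extends Bookstein's coordinates [4]. Theorem 1 is similar in spirit to Vorob'ev's theorem on consistent marginals [18], although the combinatorial condition is different. The graph estimate in Theorem 2 follows arguments in [2, 8].

Section 2 contains the definitions, and Section 3 constructs means from trees. Section 4 proves the basic obstruction and the characterization. The range is studied in Section 5, and two-sample comparisons in Section 6.

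**Notation.** Let $m\ge1$, $k\ge m+2$ and $V=\{1,\dots,k\}$. The sample size $n\ge2$ is arbitrary. We use $\|\cdot\|$ for the Euclidean and Frobenius norms.

- For a configuration $X\in\mathbb R^{p\times k}$, $x_a$ is its $a$-th column and $X_S$ is the sub-matrix of the columns in $S\subseteq V$.
- $G$ is the group of similarities of $\mathbb R^m$, including reflections. Affine maps of $\mathbb R^m$ are identified with matrices of order $m+1$.
- Elements of $G^n$ are written in bold. For $g\in G$ and $I\subseteq\{1,\dots,n\}$, the tuple $g^I$ has the entry $g$ on $I$ and the identity elsewhere. We write $\bar g=(g,\dots,g)$.
- $e$ is the vector of all ones, and $e_a$ is the $a$-th unit vector.

## 2 The reflection shape space and its means

For two configurations, possibly in different dimensions, write $X\sim_S\widetilde X$ if there is $\lambda>0$ such that
$$\|x_a-x_b\|=\lambda\|\tilde x_a-\tilde x_b\|\qquad\forall\,a,b\in S.$$
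When both lie in $\mathbb R^m$, this means that some $g\in G$ maps $X_S$ to $\widetilde X_S$. The *reflection shape* $[X]$ is the class of $X$ under $\sim_V$. The shapes of the configurations in $\mathbb R^p$ whose landmarks do not all coincide form the space $\mathrm R\Sigma_p^k$.

If the landmarks in $S$ do not all coincide, let $Z$ be $X_S$ multiplied by the Helmert sub-matrix, and put
$$J_S(X)=\frac{Z^TZ}{\|Z\|^2},\qquad \rho_S(X,\widetilde X)=\|J_S(X)-J_S(\widetilde X)\|.$$
The map $J_V$ induces the Schoenberg embedding, a homeomorphism from $\mathrm R\Sigma_p^k$ onto the positive semidefinite matrices of order $k-1$, trace one and rank at most $p$ (cf. [6, 10]). For $p=k-1$ there is no rank constraint. The sample extrinsic mean of $X^1,\dots,X^n$ is the shape in $\mathrm R\Sigma_m^k$ whose image is nearest to $\frac1n\sum_iJ_V(X^i)$.

Fix a *template* $T=[t_1,\dots,t_k]$ which affinely spans $\mathbb R^m$. A *basis* is a set of $m+1$ landmarks that are affinely independent in $T$. A configuration in $\mathbb R^m$ is in *general position* if any $m+1$ of its landmarks are affinely independent. Let
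$$\mathcal U_\varepsilon=\{X\in\mathbb R^{m\times k}\mid \|x_a-t_a\|\le\varepsilon\ \ \forall a\in V\}.$$
We always take $\varepsilon\in(0,1]$ so small that every member of $\mathcal U_\varepsilon$ affinely spans $\mathbb R^m$.

**Definition 1** *A* mean *on $\mathcal U_\varepsilon$ is a map $M:\mathcal U_\varepsilon^n\to\mathrm R\Sigma_{k-1}^k$ which depends only on the shapes of its arguments, is symmetric in them, and satisfies $M(X,\dots,X)=[X]$. It is* nondegenerate *if its values are shapes of configurations in general position in $\mathbb R^m$.*

No continuity or measurability is assumed. Every sample Fréchet mean or median gives a mean in this sense, after choosing a minimizer for each unordered sample of shapes.

**Definition 2** *A set $W\supseteq S$ is a* window *for $S$ under $M$ if*
$$X^i\sim_W\widetilde X^i\ \ (i=1,\dots,n)\quad\Longrightarrow\quad M(X^1,\dots,X^n)\sim_S M(\widetilde X^1,\dots,\widetilde X^n).$$
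*The set $S$ is* autonomous *if it is a window for itself.*

A superset of a window is a window, and windows are preserved when $\varepsilon$ is decreased.

## 3 Means built on trees

Let $A$ be a basis and fix $a_0\in A$. For $X$ near $T$, write the affine map that sends $T_A$ to $X_A$ as $u\mapsto x_{a_0}+L(u-t_{a_0})$. Let $O$ be the orthogonal factor in the polar decomposition of $L$. Define the *frame* $\phi_A(X)\in G$ by
$$\phi_A(X)(u)=x_{a_0}+|\det L|^{1/m}O(u-t_{a_0}).$$
It is a smooth function of $X_A$, with $\phi_A(T)=1$ and $\phi_A(gX)=g\phi_A(X)$ for $g\in G$.

**Lemma 1** *Let $W$ contain a basis. For every $\varepsilon$ there is $\varepsilon'\in(0,\varepsilon]$ with the following property. If $X,\widetilde X\in\mathcal U_{\varepsilon'}$ and $X\sim_W\widetilde X$, then for some $g\in G$ the configuration $g\widetilde X$ lies in $\mathcal U_\varepsilon$ and equals $X$ on $W$.*

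**Proof.** Let $A\subseteq W$ be a basis. The similarity that maps $\widetilde X_W$ to $X_W$ is $\phi_A(X)\phi_A(\widetilde X)^{-1}$, which tends to the identity uniformly as $\varepsilon'\to0$. $\square$

Now let $\mathcal T$ be a finite rooted tree. Assign a basis $A_\nu$ to each node $\nu$, and a node $\nu(a)$ to each landmark $a$. Write $\phi_\nu=\phi_{A_\nu}(X)$. For each node $\nu'$ with parent $\nu$, and each landmark $a$, put
$$\xi_{\nu'}=\log(\phi_\nu^{-1}\phi_{\nu'}),\qquad z_a=\phi_{\nu(a)}^{-1}(x_a).$$
Here $\xi_{\nu'}$ belongs to the Lie algebra of $G$. Thus $\Phi(X)=(\xi,z)$ takes values in a vector space.

Conversely, given $(\xi,z)$, let $\psi=1$ at the root and $\psi_{\nu'}=\psi_\nu\exp\xi_{\nu'}$. Let $\Psi(\xi,z)$ be the configuration with the landmarks $\psi_{\nu(a)}(z_a)$. We define the *tree mean* by
$$M_{\mathcal T}(X^1,\dots,X^n)=\Big[\Psi\Big(\frac1n\sum_{i=1}^n\Phi(X^i)\Big)\Big].\tag{1}$$

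**Proposition 1** *For all sufficiently small $\varepsilon$, (1) is a smooth mean with values in $\mathrm R\Sigma_m^k$, and it is nondegenerate if $T$ is in general position. For $S\ne\emptyset$, let $\mathcal T_S$ be the smallest subtree containing $\nu(S)$. Then $S\cup\bigcup_{\nu\in\mathcal T_S}A_\nu$ is a window for $S$.*

**Proof.** Each component of $\Phi$ is unchanged when a similarity is applied to the landmarks that it involves. Also, $\Psi(\Phi(X))=\phi_{\rm root}^{-1}X$. Hence (1) is a mean. As $\varepsilon\to0$, the configuration in (1) tends to $T$ uniformly in the sample, which gives the nondegeneracy.

Let $Y$ be this configuration, and let $\nu_0$ be the node of $\mathcal T_S$ nearest to the root. Then $\psi_{\nu_0}^{-1}Y_S$ is a function of the averages of the $z_a$, $a\in S$, and of the $\xi$'s on the edges of $\mathcal T_S$. These are determined by the shapes of the specimens on the stated set. $\square$

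The tree mean needs $O(n(k+|\mathcal T|))$ operations on matrices of order $m+1$. Since $\Phi$ is bounded and $\Psi$ is smooth, the delta method shows that the configuration in (1) is asymptotically normal at the rate $\sqrt n$ for i.i.d. specimens in $\mathcal U_\varepsilon$.

## 4 Regions that can be averaged separately

The obstruction to locality is the following arrangement.

**Definition 3** *A* ring *consists of sets $S_j\subseteq W_j\subseteq V$, $j=1,\dots,q$, with $q\ge3$ and indices modulo $q$, such that each $S_j\cap S_{j+1}$ contains a basis $A_j$, and*
$$W_1\cap W_2\cap W_3=\emptyset,\qquad W_2\cap W_j=\emptyset\quad(4\le j\le q).\tag{2}$$

In the basic example, three regions follow three arcs of a closed curve and overlap at their ends. The sets $W_j$ may be arbitrarily large, provided that no landmark lies in all three.

We shall test a mean on finitely many samples. Put $R=\max_a\|t_a\|$ and $\theta=\varepsilon/(6R+2)$. Let $\sigma$ be the dilation $u\mapsto(1+\theta)u$, let $\omega$ be a translation by a vector of length $\theta$, and let
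$$\mathcal N=\{1,\sigma,\sigma^2,\omega\}.$$
Each element of $\mathcal N$ moves each $t_a$ by at most $\varepsilon/2$.

Given a ring and $g,g'\in\mathcal N$, obtain $T(g,g')$ from $T$ by applying $g$ on $W_2\cap W_1$ and $g'$ on $W_2\setminus W_1$, and leaving the other landmarks fixed. By (2), the basis $A_0=A_q$ is fixed, while $A_1$ is moved by $g$. For $\mathbf g,\mathbf g'\in\mathcal N^n$, the *test sample* $(\mathbf g,\mathbf g')$ has the specimens $T(g_i,g_i')$. Again by (2), their shapes on $W_j$ depend only on $\pi_j$, where
$$\pi_1=\mathbf g,\qquad\pi_2=\mathbf g^{-1}\mathbf g',\qquad\pi_3=\mathbf g',\qquad\pi_j=\mathbf 1\quad(j\ge4).\tag{3}$$
If $\pi_j=\mathbf 1$, then all the specimens have the shape of $T$ on $W_j$.

**Proposition 2** *For any ring and any $\varepsilon$, there is no mean on $\mathcal U_\varepsilon$ under which $W_j$ is a window for $S_j$ for every $j$.*

**Proof.** Suppose that $M$ is such a mean. Let $Y$ represent the mean of a test sample, and let $f_j:\mathbb R^m\to\mathbb R^{k-1}$ be the affine map that sends $T_{A_j}$ to $Y_{A_j}$.

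To a pair of affine maps $(f,f')$ we attach all the mutual distances among the points $f(u)$ and $f'(u')$, with $u,u'\in\mathbb R^m$. Two pairs have the same *type* if these distances agree up to one positive factor. Since
$$\Big\|\sum_a\beta_ay_a\Big\|^2=-\frac12\sum_{a,b}\beta_a\beta_b\|y_a-y_b\|^2\qquad\text{whenever}\quad\sum_a\beta_a=0,$$
the type of $(f_{j-1},f_j)$ is determined by the shape of $Y$ on $S_j$, and hence by $\pi_j$. If $\pi_j=\mathbf1$, it is the type of $(\mathrm{id},\mathrm{id})$. In that case $f_{j-1}=f_j$, and this map is a similarity onto its image. In particular, $f_3=\dots=f_q=f_0$.

Let $P(\mathbf g)$ be the type of $(f_0,f_1)$. In the sample $(\mathbf g',\mathbf g')$ we have $f_1=f_2$. Therefore $(f_0,f_2)$ has the type $P(\mathbf g')$ whenever $\pi_3=\mathbf g'$. In the sample $(\mathbf1,\mathbf h)$ we have $f_0=f_1$. Therefore $(f_1,f_2)$ has the type $P(\mathbf h)$ whenever $\pi_2=\mathbf h\in\mathcal N^n$. The samples $(\mathbf 1,\mathbf g)$ and $(\mathbf g,\mathbf g)$ also show that both maps in a pair $(f,f')$ of type $P(\mathbf g)$ are similarities onto their images. Denoting their ratios by $s,s'>0$, we may define
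$$\chi(\mathbf g)=\frac{s'}s,\qquad D(\mathbf g)=\frac{\|f'(0)-f(0)\|}{s}.$$
Both functions are symmetric in the entries of $\mathbf g$. Since $M$ reproduces identical specimens, $\chi(\bar g)$ is the ratio of $g$ and $D(\bar g)=\|g(0)\|$.

Let $\mathbf g,\mathbf h,\mathbf{gh}\in\mathcal N^n$. The sample $(\mathbf g,\mathbf{gh})$ gives $\chi(\mathbf{gh})=\chi(\mathbf g)\chi(\mathbf h)$. Moreover, the points $f_0(0),f_1(0),f_2(0)$ show that
$$D(\mathbf g),\quad\chi(\mathbf g)D(\mathbf h),\quad D(\mathbf{gh})\quad\text{are the sides of a possibly degenerate triangle.}\tag{4}$$
If $\mathbf g$ and $\mathbf h$ commute and $D(\mathbf g)=0$, then (4) in the two orders gives $\chi(\mathbf g)D(\mathbf h)=D(\mathbf{gh})=D(\mathbf h)$. Thus
$$\mathbf{gh}=\mathbf{hg},\quad D(\mathbf g)=0,\quad\chi(\mathbf g)\ne1\quad\Longrightarrow\quad D(\mathbf h)=0.\tag{5}$$

Applying (5) with $\mathbf g=\bar\sigma$, we get $D(\sigma^{\{l\}})=0$ for every $l$. By symmetry and multiplicativity, $\chi(\sigma^{\{l\}})=(1+\theta)^{1/n}\ne1$. For $l\ne i$, the tuples $\sigma^{\{l\}}$ and $\omega^{\{i\}}$ commute. A second use of (5) gives $D(\omega^{\{i\}})=0$ for every $i$. Multiplying these tuples and using (4), we obtain $D(\bar\omega)=0$. This contradicts $D(\bar\omega)=\theta$. $\square$

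The following result of Duchet, Flament and Slater can be found in [5, Section 1.3].

**Lemma 2** *Let $\mathcal H$ be a family of nonempty subsets of a finite set. There is a tree on that set in which every member of $\mathcal H$ induces a subtree if and only if both of the following hold: every pairwise intersecting subfamily has a common element, and the intersection graph of $\mathcal H$ has no induced cycle of length at least four.*

**Theorem 1** *Let $V$ be partitioned into blocks, each containing a basis, and let $\mathcal H$ be a family of nonempty unions of blocks. The following statements are equivalent.*

*(i) For some $\varepsilon>0$, there is a mean on $\mathcal U_\varepsilon$ under which every member of $\mathcal H$ is autonomous.*

*(ii) There is a tree whose nodes are the blocks, in which every member of $\mathcal H$ induces a subtree.*

*When they hold, the mean can be taken to be a tree mean.*

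**Proof.** Assume (ii). Choose a basis in each block, and assign each landmark to its own block. Proposition 1 gives (i).

Assume (i). We verify the conditions of Lemma 2. An induced cycle $S_1,\dots,S_q$, $q\ge4$, in the intersection graph would be a ring with $W_j=S_j$, contrary to Proposition 2.

Next, a nonempty intersection of two autonomous unions of blocks $S,S'$ is autonomous after $\varepsilon$ is decreased. Indeed, let $X^i\sim_{S\cap S'}\widetilde X^i$ for all $i$, with all the specimens in $\mathcal U_{\varepsilon'}$. By Lemma 1 we may replace $\widetilde X^i$ by a similar configuration in $\mathcal U_\varepsilon$ which equals $X^i$ on $S\cap S'$. Form a third sample which equals $X^i$ on $S$ and $\widetilde X^i$ elsewhere. Its mean agrees in shape with the first mean on $S$ and with the second on $S'$. This proves the claim.

Suppose that $H_1,\dots,H_l$ is a minimal pairwise intersecting subfamily with empty intersection. Then $l\ge3$. The sets $H_1$, $H_2$ and $H_3\cap\dots\cap H_l$ are autonomous on a smaller neighborhood. Any two of them share a block, and no landmark lies in all three. They form a ring, which again contradicts Proposition 2. $\square$

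## 5 The range of a mean

In this section, $T$ is in general position and $\Gamma$ is a connected graph on $V$, such as an outline, a skeleton or a surface mesh. Let $N_r(S)$ be the set of landmarks within graph distance $r$ of $S$. The *range* of a mean is the least integer $r\ge0$ such that $N_r(S)$ is a window for every connected set $S$. Let $r_*(\Gamma)$ be the least range over all $\varepsilon>0$ and all means on $\mathcal U_\varepsilon$.

Recall that a tree-decomposition of $\Gamma$ attaches a set of landmarks, called a bag, to each node of a tree. Every edge lies in a bag, and the nodes whose bags contain a given landmark form a nonempty subtree. The *tree-breadth* $\mathrm{tb}(\Gamma)$ is the least $r$ such that some tree-decomposition has each bag inside a ball of radius $r$ [9]. We also let $\tau(\Gamma)$ be the least integer such that any three pairwise intersecting connected sets lie within distance $\tau(\Gamma)$ of one landmark, in the sense that their $\tau(\Gamma)$-neighborhoods have a common element.

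**Theorem 2** *For every template in general position and every connected graph $\Gamma$,*
$$\frac{\mathrm{tb}(\Gamma)-1}{6}-m\ \le\ \tau(\Gamma)-m\ \le\ r_*(\Gamma)\ \le\ \mathrm{tb}(\Gamma)+m.$$
*The upper bound is satisfied by a tree mean. For the square mesh on $\{0,\dots,L\}^2$,*
$$L/2-m\ \le\ r_*(\Gamma)\ \le\ \lceil L/2\rceil+m+1.$$

**Proof.** Write $\tau=\tau(\Gamma)$. Every ball of radius $m$ in $\Gamma$ contains at least $m+1$ landmarks, and hence a basis.

For the upper bound, take a tree-decomposition of least breadth. At each node, choose a basis within distance $m$ of the center of a ball of radius $\mathrm{tb}(\Gamma)$ containing the bag. Assign each landmark to a node whose bag contains it. If $S$ is connected, the nodes whose bags meet $S$ form a subtree, which contains $\mathcal T_S$. Their bases lie in $N_{\mathrm{tb}(\Gamma)+m}(S)$, and Proposition 1 applies.

Suppose that $0\le r\le\tau-m-1$. There are pairwise intersecting connected sets $P_1,P_2,P_3$ whose $(\tau-1)$-neighborhoods have no common landmark. Then
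$$S_j=N_m(P_j),\qquad W_j=N_r(S_j)=N_{r+m}(P_j),\qquad j=1,2,3,\tag{6}$$
is a ring with connected $S_j$. By Proposition 2, no mean has range at most $r$.

To compare $\tau$ with the tree-breadth, fix a landmark $o$. Consider the pairs $a,b$ which have the same distance $l$ from $o$ and are joined by a path staying at distance at least $l$ from $o$. Let $\Delta$ be the largest distance within such a pair. It is known that $\mathrm{tb}(\Gamma)\le\Delta+1$ ([7]; see [8, Section 2.2]). For such a pair, some landmark $z$ is within $\tau$ of the joining path and of shortest paths from $o$ to $a$ and to $b$. Then $\mathrm{dist}(o,z)\ge l-\tau$. The point nearest to $z$ on the path from $o$ to $a$ therefore has distance at least $l-2\tau$ from $o$, and at most $2\tau$ from $a$. Hence $\mathrm{dist}(z,a)\le3\tau$, and likewise for $b$. This gives $\Delta\le6\tau$.

On the square mesh, take the left side, the bottom side, and the union of the other two sides. Their distances from $(i,j)$ are $i$, $j$ and $L-\max(i,j)$, so $\tau\ge L/2$. Bags made of two adjacent columns give $\mathrm{tb}(\Gamma)\le\lceil L/2\rceil+1$. $\square$

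For nondegenerate means, the effect is visible on a small patch and is caused by a single landmark.

**Corollary 1** *Let $M$ be a nondegenerate mean, and let $\tau(\Gamma)>m$. There are a connected set $P$ of $m+2$ landmarks and a landmark $b$ at distance at least $\tau(\Gamma)-m$ from $P$ with the following property. In some sample, moving $b$ in one specimen changes the shape of the mean on $P$.*

**Proof.** In general position, the shape on a connected set $S$ with $|S|\ge m+2$ is determined by the shapes on its connected subsets of size $m+2$. To see this, align two configurations on one such subset and add adjacent landmarks one at a time. Each new landmark forms a connected set with $m+1$ earlier ones. The similarity matching the two configurations on this set fixes $m+1$ affinely independent points, so it is the identity.

Suppose that the assertion fails, and take the ring (6) with $r=\tau(\Gamma)-m-1$. Each $S_j$ contains two disjoint bases, so $|S_j|\ge m+2$. Moving one landmark outside $W_j$ in one specimen thus never changes the shape of the mean on $S_j$. By Lemma 1, two samples in a smaller neighborhood with the same shapes on $W_j$ can be aligned on $W_j$ and then joined by such moves. Hence each $W_j$ is a window there, contrary to Proposition 2. $\square$

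For closed outlines we can find the exact leading constant. We need the following approximate form of Eckmann's argument [12], which is also used in Section 6.

**Lemma 3** *Let $\mu$ be a symmetric function on $\mathcal N^n$ whose values are matrices of order $m+1$ and norm at most $K$. Suppose that*
$$\|\mu(\mathbf{gh})-\mu(\mathbf g)\mu(\mathbf h)\|\le\delta,\qquad\|\mu(\bar g)-g\|\le\delta$$
*whenever $\mathbf g,\mathbf h,\mathbf{gh}\in\mathcal N^n$ and $g\in\mathcal N$. Then $\theta^2\le K'\delta$, where $K'$ depends only on $K$ and $m$.*

**Proof.** Partition $\{1,\dots,n\}$ into three possibly empty sets $I_1,I_2,I_3$, each of size at most $n/2$. Put $U_s=\mu(\sigma^{I_s})$ and $Z_s=\mu(\omega^{I_s})$. For any $s,l$, there is a set $I$ disjoint from $I_s$ with $|I|=|I_l|$. By symmetry, $Z_l=\mu(\omega^I)$. Since $\sigma^{I_s}$ and $\omega^I$ commute and their product lies in $\mathcal N^n$, we have $\|U_sZ_l-Z_lU_s\|\le2\delta$.

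The products $U_1U_2U_3$ and $Z_1Z_2Z_3$ are within $(K+2)\delta$ of $\sigma$ and $\omega$, respectively. Nine interchanges of adjacent factors give $\|\sigma\omega-\omega\sigma\|\le K'\delta$. The left side equals $\theta^2$. $\square$

**Theorem 3** *Let $T$ be in general position and let $\Gamma$ be the cycle on $k$ landmarks. Every nondegenerate mean has range at least $(k-2m-2)/4$, and some tree mean has range at most $k/4+m+1$.*

**Proof.** Label the landmarks modulo $k$. The bags $\{\pm j,\pm(j+1)\}$, $0\le j<\lfloor k/2\rfloor$, form a tree-decomposition. Each lies within distance $k/4+1$ of $0$ or of $\lfloor k/2\rfloor$. Theorem 2 gives the upper bound.

Suppose that a nondegenerate mean has range $r$, where $4r+2m+3\le k$. For a representative $Y\in\mathbb R^{m\times k}$ of the mean and $j\in\mathbb Z$, let $f_j$ be the affine map that sends $t_a$ to $y_a$ for $j\le a\le j+m$. Put $C_j=f_{j-1}^{-1}f_j$. Any $k$ consecutive $C_j$ have the identity as their product. Moreover, $C_j$ is determined by the shapes of the specimens on the image of the integer interval
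$$I_j=[\,j-1-r,\ j+m+r\,].$$
This interval has $w=2r+m+2$ elements, and $2w-1\le k$.

For a sequence $\gamma:\mathbb Z\to\mathcal N^n$, let $C_j(\gamma)$ be the value of $C_j$ for a sample with $x_a^i=\gamma_i(a)t_a$ for $a\in I_j$. It is unchanged if $\gamma$ is multiplied on the left by a fixed tuple on $I_j$, and it is the identity if $\gamma$ is constant on $I_j$. Suppose that $\gamma$ equals $\mathbf 1$ far to the left and $\mathbf g$ far to the right. Then the ordered product $\prod_{j\in\mathbb Z}C_j(\gamma)$ is well defined.

A change of one value $\gamma(b)$ affects only the $w$ consecutive factors with $b\in I_j$. Their intervals cover $2w-1\le k$ consecutive integers. Hence these factors are realized together by one sample on the cycle, and the change is realized by moving the landmark $b$. The other $k-w$ factors around the cycle are unaffected. The product of the $w$ factors is therefore unchanged.

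It follows that the ordered product depends only on $\mathbf g$. Denote it by $\mu(\mathbf g)$, which is a symmetric function. A sequence taking the values $\mathbf 1,\mathbf g,\mathbf{gh}$ in turn, with a long middle part, gives $\mu(\mathbf{gh})=\mu(\mathbf g)\mu(\mathbf h)$. If $\gamma(a)=\bar g_a$ for all $a$, then $C_j(\gamma)=E_{j-1}^{-1}E_j$, where the affine map $E_j$ sends $t_a$ to $g_at_a$ for $j\le a\le j+m$. The product telescopes, so $\mu(\bar g)=g$. This contradicts Lemma 3 with $\delta=0$. $\square$

For smooth means in the plane, the factor 6 can be avoided on every graph. A *routing of range $r$* is a family of skew-symmetric $k\times k$ matrices $F_a$, $a\in V$, such that for every edge $aa'$ of $\Gamma$,
$$(F_a-F_{a'})e=e_a-e_{a'},\qquad (F_a-F_{a'})_{bb'}=0\ \text{ unless }\ b,b'\in N_r(\{a,a'\}).\tag{7}$$
This is a linear system with integer coefficients, so it has a complex solution if and only if it has a rational one. For $r=k$ it is solved by $F_a=e_ae_1^T-e_1e_a^T$. Let $r_0(\Gamma)$ be the least $r$ for which it is solvable. Gaussian elimination finds $r_0(\Gamma)$ and a corresponding routing in polynomial time.

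We call a mean *planar of class $C^2$* if it is represented, near the sample $(T,\dots,T)$, by a $C^2$ map into $\mathbb R^{2\times k}$.

**Theorem 4** *Let $m=2$, let $T$ be in general position, and let $\Gamma$ be connected. For small $\varepsilon$, there is a smooth planar mean of range at most $r_0(\Gamma)$. Every planar mean of class $C^2$ has range at least $r_0(\Gamma)-1$.*

**Proof.** Identify configurations with vectors in $\mathbb C^k$, and write $t$ for the template. If two configurations near $t$ have the same shape on a set of at least two landmarks, they differ there by a complex affine map close to the identity.

Given a routing of range $r$, define, with the principal logarithm,
$$\Delta_{bb'}=(t_b-t_{b'})\exp\Big(\frac1n\sum_{i=1}^n\log\frac{x^i_b-x^i_{b'}}{t_b-t_{b'}}\Big),\qquad y_a=\frac12\sum_{b\ne b'}(F_a)_{bb'}\Delta_{bb'}.$$
If all the specimens equal $x$, then (7) gives $y_a-y_{a'}=x_a-x_{a'}$ on every edge. For an edge in a connected set $S$, the difference $y_a-y_{a'}$ involves only those $\Delta_{bb'}$ with $b,b'\in N_r(S)$. Replacing the specimens by others with the same shapes on $N_r(S)$ multiplies all these numbers by one nonzero factor. Thus $[y]$ is a mean of range at most $r$.

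Conversely, let a planar mean of class $C^2$ have range $r$. Near $(t,\dots,t)$, choose its unique representative $Y$ near $t$ whose first two landmarks are the arithmetic means of those of the specimens. Then $Y$ is symmetric and of class $C^2$, and $Y(x,\dots,x)=x$. At $(t,\dots,t)$, its derivative in each specimen is therefore $1/n$ times the identity. Let $B=n^2\partial_1\partial_2Y$ at this point. It is a symmetric real bilinear map. Let $E$ be the complex span of $t$ and $e$. We claim that for connected $S$ with $|S|\ge2$,
$$u=\alpha t+\beta e\ \text{ on }N_r(S)\quad\Longrightarrow\quad B(u,v)-\alpha v\ \text{ agrees on $S$ with an element of }E.\tag{8}$$
Indeed, for small real $s,s'$, the window property gives, on $S$,
$$Y(t+su,t+s'v,t,\dots,t)=\lambda(s,s')\,Y(t,t+s'v,t,\dots,t)+\kappa(s,s')\,e.$$
The coefficients are of class $C^2$, since two landmarks determine them. Differentiation in $s$ gives $\partial_s\lambda(0,0)=\alpha/n$. A further differentiation in $s'$ gives (8). Both (8) and the symmetry are inherited by
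$$\tfrac14\big(B(u,v)-\mathrm iB(\mathrm iu,v)-\mathrm iB(u,\mathrm iv)-B(\mathrm iu,\mathrm iv)\big).$$
So we may assume that $B$ is complex bilinear.

Choose a neighbor $a^+$ of each landmark $a$, and put
$$\iota_a(y)=\frac{t_{a^+}y_a-t_ay_{a^+}}{t_{a^+}-t_a},\qquad(\widetilde F_a)_{bb'}=(t_{b'}-t_b)\,\iota_a\big(B(e_{b'},e_b)\big).$$
Then $\iota_a(\alpha t+\beta e)=\beta$, and $\widetilde F_a$ is skew-symmetric. For an edge $aa'$, apply (8) with $S=\{a^+,a,a',a'^+\}$ and $\alpha=\beta=0$. It shows that $(\widetilde F_a-\widetilde F_{a'})_{bb'}=0$ unless $b,b'\in N_{r+1}(\{a,a'\})$. By (8) with $S=V$,
$$(\widetilde F_ae)_b=\iota_a\big(B(t-t_be,e_b)\big)=\iota_a(e_b)+\beta_b,$$
where $\beta_b$ does not depend on $a$. The numbers $\iota_a(e_b)$ vanish for $b\notin\{a,a^+\}$ and sum to one. Hence
$$F_a=\widetilde F_a+\iota_a(e_{a^+})\,(e_ae_{a^+}^T-e_{a^+}e_a^T)$$
is a routing of range $r+1$. $\square$

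We do not know whether the factor 6 in Theorem 2 can be removed in general.

## 6 Two-sample comparison of regions

We now measure the dependence that Proposition 2 forces. General position is no longer assumed. Fix a ring, and choose $\varepsilon_0\in(0,1]$ so that each $A_j$ remains affinely independent throughout $\mathcal U_{\varepsilon_0}$. We say that a mean *stays near the template* if its values have representatives in $\mathcal U_{\varepsilon_0}$. Its *leakage* is
$$\ell(M)=\max_j\ \sup\ \rho_{S_j}\big(M(X^1,\dots,X^n),\,M(\widetilde X^1,\dots,\widetilde X^n)\big),$$
where the supremum is over the samples with $X^i\sim_{W_j}\widetilde X^i$ for all $i$.

**Lemma 4** *Let $\varepsilon\le\varepsilon_0$ and $\delta\ge0$. Suppose that $Y:\mathcal N^n\times\mathcal N^n\to\mathcal U_{\varepsilon_0}$ has the following properties.*

*(a) Its shape is unchanged by a simultaneous permutation of the entries of $\mathbf g$ and $\mathbf g'$.*

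*(b) For each $j$, its values at two arguments with the same $\pi_j$ in (3) are within $\delta$ in $\rho_{S_j}$.*

*(c) $\rho_{S_j}(Y(\bar g,\bar g'),T(g,g'))\le\delta$ for all $j$ and all $g,g'\in\mathcal N$.*

*Then $\delta\ge c\varepsilon^2$. The constant $c>0$ depends only on $\varepsilon_0$, $R$, and the configurations $T_{S_j}$ with their bases.*

**Proof.** For $Y\in\mathcal U_{\varepsilon_0}$, let $f_j$ be the affine map that sends $T_{A_j}$ to $Y_{A_j}$, and put $C_j=f_{j-1}^{-1}f_j$. Then $C_1\cdots C_q=1$. By compactness, the $C_j$ and their inverses are bounded.

The map $C_j$ is a linear function of the barycentric coordinates of $Y_{A_j}$ with respect to $Y_{A_{j-1}}$. By Cramer's rule, these coordinates are quotients of polynomials in $J_{S_j}(Y)$. The denominator is the normalized Gram determinant of the simplex $Y_{A_{j-1}}$, which is bounded away from zero. Hence $C_j$ is Lipschitz with respect to $\rho_{S_j}$.

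Write $\approx$ for equality up to a constant multiple of $\delta$. By (b) and (c), $C_j\approx1$ whenever $\pi_j=\mathbf1$. In particular, $C_1C_2C_3\approx1$ at every argument. Let $\mu(\mathbf g)$ be the value of $C_1$ at $(\mathbf g,\mathbf g)$. The argument $(\mathbf g',\mathbf g')$ and (b) show that $C_3\approx\mu(\mathbf g')^{-1}$ whenever $\pi_3=\mathbf g'$. The argument $(\mathbf1,\mathbf h)$ then shows that $C_2\approx\mu(\mathbf h)$ whenever $\pi_2=\mathbf h\in\mathcal N^n$. Finally, $(\mathbf g,\mathbf{gh})$ gives
$$\mu(\mathbf g)\mu(\mathbf h)\approx\mu(\mathbf{gh}).$$
The function $\mu$ is symmetric by (a), and $\mu(\bar g)\approx g$ by (c). The result follows from Lemma 3, since $\theta=\varepsilon/(6R+2)$. $\square$

**Theorem 5** *For all $n\ge2$ and $\varepsilon\le\varepsilon_0$, every mean on $\mathcal U_\varepsilon$ that stays near the template has $\ell(M)\ge c\varepsilon^2$, with $c$ as in Lemma 4. For sufficiently small $\varepsilon$, the sample extrinsic mean is such a mean, and its leakage is at most $c'\varepsilon^2$, with $c'$ independent of $n$ and $\varepsilon$.*

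**Proof.** For the lower bound, apply Lemma 4 to the means of the test samples, with $\delta=\ell(M)$.

The matrix $J_V(T)$ has rank $m$. For small $\varepsilon$, the average of the $J_V(X^i)$ therefore has a gap after its $m$-th eigenvalue, and the extrinsic mean $[\widehat X]$ is unique [6, Corollary 1]. Let $\overline X=\frac1n\sum_iX^i$. Taylor's formula at $\overline X$ gives
$$\frac1n\sum_{i=1}^nJ_S(X^i)=J_S(\overline X)+O(\varepsilon^2),\qquad S\in\{V,S_1,\dots,S_q\}.\tag{9}$$
Since $J_V(\widehat X)$ is at least as close to the average as $J_V(\overline X)$ is, we have $\rho_V(\widehat X,\overline X)=O(\varepsilon^2)$. In particular, the mean stays near the template.

The matrix $J_{S_j}$ is obtained from $J_V$ by a linear map followed by division by the trace. This operation is Lipschitz near $J_V(T)$. Using (9) again, we get
$$J_{S_j}(\widehat X)=\frac1n\sum_{i=1}^nJ_{S_j}(X^i)+O(\varepsilon^2).$$
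The sum depends only on the shapes of the specimens on $S_j$, which proves the upper bound. $\square$

The lower bound also holds for populations, even if only smooth densities are allowed. Let $\mathcal P_\varepsilon$ be the set of distributions with a $C^\infty$ density supported in $\mathcal U_\varepsilon$.

**Corollary 2** *Let $\varepsilon\le\varepsilon_0$. Let $\Theta$ assign to each $\mathcal Q\in\mathcal P_\varepsilon$ a shape with a representative in $\mathcal U_{\varepsilon_0}$. Suppose that $\Theta(\mathcal Q)\to[X]$ whenever the support of $\mathcal Q$ shrinks to a configuration $X$. Then there are an index $j$ and $\mathcal Q_1,\mathcal Q_2\in\mathcal P_\varepsilon$ such that the shape on $W_j$ has the same distribution under $\mathcal Q_1$ and $\mathcal Q_2$, but*
$$\rho_{S_j}\big(\Theta(\mathcal Q_1),\Theta(\mathcal Q_2)\big)>c\varepsilon^2/2.$$

**Proof.** Take $n=2$. Let $T^\eta$ be a random configuration with a smooth density supported in $\mathcal U_\eta$, and obtain $T^\eta(g,g')$ from it as in Section 4. Let $\mathcal Q(\mathbf g,\mathbf g')$ be the equal mixture of the distributions of $T^\eta(g_i,g_i')$, $i=1,2$. For small $\eta$ it belongs to $\mathcal P_\varepsilon$. The distribution of its shape on $W_j$ depends only on $\pi_j$.

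Let $Y(\mathbf g,\mathbf g')$ represent $\Theta(\mathcal Q(\mathbf g,\mathbf g'))$, and put $\delta=c\varepsilon^2/2$. Condition (a) of Lemma 4 holds, and so does (c) when $\eta$ is small. Hence (b) fails, which is the assertion. $\square$

Suppose that $\Theta$ is estimated consistently in two groups, and that a difference on $S_j$ is reported when the distance $\rho_{S_j}$ between the two estimates exceeds a threshold tending to zero. For the populations in Corollary 2, a difference is reported with probability tending to one, although the shape on all of $W_j$ has the same distribution in both. A hypothesis about one region can still be tested from the data on that region alone. By Theorem 1, regional means of unions of blocks can be chosen to fit together into one mean shape precisely when the regions are subtrees of a tree.
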